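\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{\mathbf{prox}}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The $\epsilon$-subdifferential and the dimension-free trade-off between subgradient and proximal evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

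\begin{abstract}
We consider the minimization of $f+g$ in a Hilbert space. The function $f$ is convex, finite and continuous, and is accessed through values and subgradients. The function $g$ is proper, closed and convex, and is accessed through its proximal operator. Suppose that a solution lies within distance $R$ of a given point of $\dom g$, and that the $\delta$-subgradients of $f$ on $\dom g$ have norm at most $\mu(\delta)$, where $\mu$ is any positive, concave, nondecreasing function. Let $M=\mu(0)$, and allow $K$ proximal evaluations, with $K$ between suitable constant multiples of $MR/\eps$ and $(MR/\eps)^2$. We prove that the least dimension-independent number of subgradient evaluations that guarantees accuracy $\eps$ is, up to absolute constants,
\[
\frac{R^2}{\eps^2}\,\mu\Big(\frac{M^2R^2}{\eps K^2}\Big)^2 .
\]
The upper bound is attained by a deterministic inexact accelerated method that knows only $\mu(0)$ about $\mu$. The lower bound holds for randomized methods that may evaluate $f$ anywhere. Hence the two oracle counts cannot in general be minimized simultaneously, and every power law $K^{-a}$ with $0<a\leq4$ occurs as a trade-off. We also determine the corresponding curve for linear minimization over a bounded feasible set.
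\end{abstract}

\medskip
\noindent{\small{\bf AMS Classification (2020):} 90C25, 90C60, 65K05, 68Q25.}

\section{Introduction}\label{sec:int}

Let $\HH$ be a real Hilbert space, let $f:\HH\to\R$ be convex and continuous, and let $g:\HH\to\left]-\infty,\infty\right]$ be proper, closed and convex. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\HH}\ f(x)+g(x),
\end{equation}
and we call $C:=\dom g$ its feasible set. When $g$ is the indicator function of $C$, this is the constrained minimization of $f$, and the proximal operator of $g$ is the projection onto $C$.

The \emph{proximal subgradient} method solves \eqref{eq:problem} by alternating a subgradient step on $f$ with a proximal step on $g$, see \cite{BC17}. D\'iaz Mill\'an and Pent\'on Machado \cite{DM} single out the proximal step as the expensive part of this method, and they reduce its cost by evaluating it inexactly. The bound that they impose on $f$ concerns only $\epsilon$-subgradients at feasible points. Their methods reach accuracy $\eps$ in $\mathcal O(\eps^{-2})$ iterations, each containing a proximal step. They obtain acceleration for smooth $f$, and for nonsmooth $f$ they point to the classical lower bound of order $\eps^{-2}$ \cite{NY83,Nest04}. That bound, however, counts subgradients. It does not say how many of the expensive steps are necessary, or what must be paid to avoid them.

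The \emph{sliding} methods of Lan \cite{Lan16} and of Lan and Zhou \cite{LZ16} show that, in several problems with two oracles, each oracle can be called only as often as its own lower bound requires. The closest work to ours is that of Thekumparampil, Jain, Netrapalli and Oh \cite{TJNO20}. For $f$ Lipschitz on a ball containing $C$, they combine sliding with the Moreau envelope and use $\mathcal O(\eps^{-2})$ subgradients together with either $\mathcal O(\eps^{-1})$ projections or $\mathcal O(\eps^{-2})$ linear minimizations over $C$. They ask whether fewer projections suffice. Their bounds depend on a Lipschitz constant of $f$ \emph{outside} $C$, which the proximal subgradient method does not need. Such a constant can be arbitrarily larger than the subgradients on $C$. The restriction of $f$ to $C$ does have an extension with the small constant, but the oracle of $f$ does not evaluate that extension.

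In this paper we show that the two counts are in general coupled, and we determine the trade-off between them. It is governed by the growth of the $\epsilon$-subdifferential on the feasible set. Suppose that
\[
\norm{u}\leq\mu(\delta)\qquad\text{for all }\delta\geq0,\ y\in C,\ u\in\partial_\delta f(y),
\]
where $\mu$ is positive, concave and nondecreasing. Let $M=\mu(0)$, and let $R$ bound the distance from a feasible starting point to a solution. Denote by $\Q(K)$ the least number of subgradient evaluations that guarantees accuracy $\eps$, in every dimension, when $K$ proximal evaluations are allowed. Our main result, Theorem \ref{th:main}, states that
\begin{equation}\label{eq:intro}
\Q(K)\asymp\frac{R^2}{\eps^2}\,\mu\Big(\frac{M^2R^2}{\eps K^2}\Big)^2
\qquad\text{for}\qquad c\,\frac{MR}{\eps}\leq K\leq\frac1c\,\frac{M^2R^2}{\eps^2},
\end{equation}
where $c$ and the implied constants are absolute. A constant factor below this range no finite number of subgradients suffices. A constant factor above it the classical number $\mathcal O(M^2R^2/\eps^2)$ is enough. For linear minimization over a set of diameter at most $D\geq R$, the same formula holds in the corresponding range, with $M^2D^2/(\eps K)$ as the argument of $\mu$.

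When $\mu$ is constant, \eqref{eq:intro} is flat and gives the orders of \cite{TJNO20}. In general it is a curve. For example, if $f$ is $M$-Lipschitz within distance $\rho$ of $C$, then in the range above
\[
\Q(K)\asymp\frac{M^2R^2}{\eps^2}+\frac{M^4R^6}{\rho^2\eps^4K^4}.
\]
To our knowledge, neither the upper nor the lower bound in \eqref{eq:intro} was known for nonconstant $\mu$. Lower bounds for linear oracles were recently obtained in online learning \cite{Agg26,Sinha26,WGKT26}. They concern the regret of feasible decisions against changing losses, whereas here one fixed function may be evaluated at any point.

For the upper bound we accelerate on the Moreau envelope of $f$, as in \cite{TJNO20}. The outer iteration is that of Auslender and Teboulle \cite{AT06}, with errors treated as in \cite{DGN14,LZ16,VSBV13}. The new ingredient is the inner procedure. It is a two-cut bundle method \cite{Kiw83,DG23} whose trial point is moved slightly toward the feasible center. This forces every large subgradient to give a proportionally deep cut, so that no Lipschitz constant outside $C$ enters the estimate.

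The lower bound uses known tools: the max-type functions of Nemirovski and Yudin \cite{NY83}, the alternating chains and random rotations of Woodworth and Srebro \cite{WS16}, the simplex argument for linear oracles \cite{Jag13,Lan13}, and the tie-breaking by multiples of the norm in \cite{GKNS21}. The new ingredient is a family of steep \emph{mirror pieces}. They are inactive on $C$, and they hide the useful part of $f$ from infeasible queries. Each subgradient evaluation uses up one of them, and $\mu$ determines how many an instance can contain.

Section \ref{sec:pre} fixes the assumptions and the oracle models. Sections \ref{sec:inner} and \ref{sec:outer} contain the inner procedure and the accelerated method. The lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:main} derives the trade-off and its consequences, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

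We write $\BB(x,r)$ for the closed ball, $P_C$ for the projection onto a closed convex set $C$, and $S^\star$ and $s^\star$ for the solution set and the optimal value of \eqref{eq:problem}. The notation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

\begin{definition}[\cite{BR65}]
For $\delta\geq0$, the $\delta$-subdifferential of a convex function $f$ at $y\in\dom f$ is
\[
\partial_\delta f(y):=\{u\in\HH: f(x)\geq f(y)+\inpr{u}{x-y}-\delta\ \text{ for all }x\in\HH\},
\]
and $\partial f:=\partial_0f$.
\end{definition}

The next proposition collects elementary facts, which belong to the standard calculus of \cite[Chapter XI]{HUL93}.

\begin{proposition}\label{prop:sub}
Let $f:\HH\to\R$ be convex and continuous, and let $y\in\HH$.
\begin{itemize}
\item[(i)] If $u\in\partial f(x)$, then $u\in\partial_ef(y)$ with $e=f(y)-f(x)-\inpr{u}{y-x}\geq0$.
\item[(ii)] Suppose that $\partial f(y)\subseteq\BB(0,M)$ and $\partial_\delta f(y)\subseteq\BB(0,G)$, where $\delta>0$ and $G\geq M$. Then $\norm u+M\leq2G\max\{1,e/\delta\}$ for all $e\geq0$ and $u\in\partial_ef(y)$.
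\item[(iii)] Let $\psi:\left]0,\infty\right[\to\left]0,\infty\right]$ be finite somewhere, and set $\mu(\delta):=\inf_{r>0}(\psi(r)+\delta)/r$. Then $\partial_\delta f(y)\subseteq\BB(0,\mu(\delta))$ for all $\delta\geq0$ if and only if $f(x)\leq f(y)+\psi(\norm{x-y})$ for all $x\neq y$.
\end{itemize}
\end{proposition}

\begin{proof}
Item (i) follows from the definition. Item (ii) is clear for $e\leq\delta$. For $e>\delta$, take $u_0\in\partial f(y)$ and $\theta=\delta/e$. Then $\theta u+(1-\theta)u_0\in\partial_\delta f(y)$, so $\theta\norm u\leq G+(1-\theta)M$, and thus $\theta(\norm u+M)\leq2G$.

For (iii), assume the growth bound and let $0\neq u\in\partial_\delta f(y)$. Taking $x=y+ru/\norm u$ gives $r\norm u-\delta\leq\psi(r)$ for all $r>0$. Conversely, for $x\neq y$ take $u$ and $e$ as in (i), and let $r=\norm{x-y}$. Then $f(x)-f(y)=\inpr{u}{x-y}-e\leq r\mu(e)-e\leq\psi(r)$.
\end{proof}

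For $\lambda>0$, the \emph{proximal operator} and the \emph{Moreau envelope} of a proper closed convex function $h$ are
\[
\prox_{\lambda h}(y):=\arg\min_x\Big\{h(x)+\frac{\norm{x-y}^2}{2\lambda}\Big\},\qquad
h_\lambda(y):=\min_x\Big\{h(x)+\frac{\norm{x-y}^2}{2\lambda}\Big\}.
\]
The envelope is convex and satisfies $h_\lambda\leq h$. Its gradient is $\nabla h_\lambda(y)=(y-\prox_{\lambda h}(y))/\lambda$, which is $1/\lambda$-Lipschitz \cite{Mor65}.

Throughout the paper $\mu:\left[0,\infty\right[\to\left]0,\infty\right[$ is concave and nondecreasing, possibly with a jump at $0$, and $M:=\mu(0)$. Concavity gives
\begin{equation}\label{eq:conc}
\mu(a\delta)\leq a\,\mu(\delta)\qquad\text{for all }a\geq1,\ \delta\geq0.
\end{equation}
We assume that $f$ and $g$ are as in \eqref{eq:problem}, and that:
\begin{enumerate}
\item[(A.1)] a point $x^0\in C$ is given, and $\norm{x^0-x^\star}\leq R$ for some $x^\star\in S^\star$;
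\item[(A.2)] $\norm u\leq\mu(\delta)$ for all $\delta\geq0$, $y\in C$ and $u\in\partial_\delta f(y)$.
\end{enumerate}

Requiring concavity costs at most a factor of $4$. Indeed, let $\mu_f(\delta)$ be the least possible bound in A.2, and suppose that it is finite. By Proposition \ref{prop:sub}(ii), the function equal to $\mu_f(0)$ at $0$ and to $\inf_{\delta>0}2\mu_f(\delta)(1+e/\delta)$ at $e>0$ lies between $\mu_f$ and $4\mu_f$, and it is concave and nondecreasing.

A \emph{subgradient call} at an arbitrary $x\in\HH$ returns $f(x)$ and some $u\in\partial f(x)$, that is, the \emph{linearization} $f(x)+\inpr{u}{\cdot-x}$. We consider two kinds of access to $g$.
\begin{itemize}
\item In the \emph{proximal model}, a call returns $\prox_{\alpha g}(y)$ for any chosen $\alpha>0$ and $y\in\HH$.
\item In the \emph{linear model}, $g$ is the indicator function of a set $C$ of diameter at most $D$, where $D\geq R$. A call returns a maximizer of $\inpr{w}{\cdot}$ over $C$ for any chosen $w\in\HH$.
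\end{itemize}
When an answer is not unique, the rule that selects it is part of the instance. A \emph{method} knows $\HH$, $x^0$, $\mu$, $R$, the accuracy $\eps>0$ and, in the linear model, $D$. It chooses its calls and its output as measurable functions of the previous answers and of a random seed.

\begin{definition}\label{def:Q}
In either model, $\Q(K)$ is the least integer $Q$ with the following property. For every $\HH$ there is a method that makes at most $Q$ subgradient calls and at most $K$ calls to the oracle of $g$, and that, on every instance satisfying \emph{A.1} and \emph{A.2}, returns with probability at least $1/2$ a point $\hat x$ with $(f+g)(\hat x)\leq s^\star+\eps$. If no such integer exists, $\Q(K)=\infty$.
\end{definition}

We abbreviate $\omega:=MR/\eps$ and $\Omega:=MD/\eps$.

\section{A bundle procedure for the Moreau envelope}\label{sec:inner}

Fix $y\in C$ and $\lambda>0$. In this section we compute an affine minorant of $f_\lambda$ that is almost exact at $y$. For $x\in\HH$, and for an affine function $\ell$ with slope $v$, define
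\[
\Phi(x):=f(x)+\frac{\norm{x-y}^2}{2\lambda},\qquad
\Psi(\ell):=\min_x\Big\{\ell(x)+\frac{\norm{x-y}^2}{2\lambda}\Big\}=\ell(y)-\frac\lambda2\norm v^2.
\]
The minimum is attained at $y-\lambda v$. If $\ell\leq f$, then $\Psi(\ell)\leq f_\lambda(y)\leq\Phi(x)$ for all $x$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\begin{algorithm}\label{alg:1}
Given $y\in C$, $\lambda>0$ and $\eta>0$, set $\delta=\lambda M^2/2$ and $B=\delta$. Let $\ell$ be the linearization of $f$ at $y$. While $B>\eta$, repeat the following steps, where $v$ is the slope of the current $\ell$.
\begin{enumerate}
\item Set $\sigma=B/(4\delta)$ and $x'=y-(1-\sigma)\lambda v$. Obtain the linearization $\ell'$ of $f$ at $x'$.
\item If $\Phi(x')-\Psi(\ell)\leq B/2$, replace $B$ by $B/2$.
\item Otherwise, replace $\ell$ by a maximizer of $\Psi$ on $\{\ell+\theta(\ell'-\ell):0\leq\theta\leq1\}$.
\end{enumerate}
Return the affine function $\mathcal L=\ell-\frac\lambda2\norm v^2$.
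\end{algorithm}}}
\medskip

Step 3 maximizes a quadratic function of one variable. With $\sigma=0$ the procedure would be the usual aggregate bundle iteration, whose analysis uses the norms of the subgradients at the trial points. The next lemma needs no bound on those norms.

\begin{lemma}\label{lem:inner}
Assume \emph{A.2}, and let $G:=\mu(\delta)$, where $\delta=\lambda M^2/2$. Then $f\leq f_\lambda+\delta$ on $C$. Algorithm \ref{alg:1} makes at most $1+258\lambda G^2/\eta$ subgradient calls, and only one if $\delta\leq\eta$. Its output satisfies
\begin{equation}\label{eq:model}
\mathcal L(x)\leq f_\lambda(x)\leq\mathcal L(x)+\frac1\lambda\norm{x-y}^2+2\eta\qquad\text{for all }x\in\HH.
\end{equation}
\end{lemma}

\begin{proof}
The initial $\ell$ has $\Psi(\ell)\geq f(y)-\delta$. This proves the first assertion, and it shows that
\begin{equation}\label{eq:inv}
f_\lambda(y)-\Psi(\ell)\leq B
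\end{equation}
holds at the start. Steps 2 and 3 preserve \eqref{eq:inv} and the inequality $\ell\leq f$. Since $\Psi(\ell)$ never decreases, we always have
\begin{equation}\label{eq:slope}
f(y)-\ell(y)+\frac\lambda2\norm v^2\leq\delta,\qquad\text{and hence}\qquad\norm v\leq M.
\end{equation}

Consider an execution of step 3. Let $u$ be the slope of $\ell'$, and set
\[
x=y-\lambda v,\qquad\gamma=\ell'(x)-\ell(x),\qquad e=f(y)-\ell'(y)\geq0.
\]
We have $x'=(1-\sigma)x+\sigma y$ and $\ell(x')+\norm{x'-y}^2/(2\lambda)=\Psi(\ell)+\lambda\sigma^2\norm v^2/2$. The failure of the test in step 2 and inequality \eqref{eq:slope} give, respectively,
\[
(\ell'-\ell)(x')>\frac B2-\frac{\lambda\sigma^2}2\norm v^2,\qquad
(\ell'-\ell)(y)\leq\delta-\frac\lambda2\norm v^2-e.
\]
Because $\ell'-\ell$ is affine and $0<\sigma\leq1/4$, it follows that
\[
(1-\sigma)\gamma=(\ell'-\ell)(x')-\sigma(\ell'-\ell)(y)\geq\frac B2-\sigma\delta+\sigma e=\frac B4\Big(1+\frac e\delta\Big).
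\]
In particular $\gamma\geq B/4$. Moreover $u\in\partial_ef(y)$ by Proposition \ref{prop:sub}(i), so Proposition \ref{prop:sub}(ii) yields
\begin{equation}\label{eq:deep}
\norm{u-v}\leq\norm u+M\leq2G\Big(1+\frac e\delta\Big)\leq\frac{8G\gamma}{B}.
\end{equation}
Now take $\theta=B^2/(64\lambda G^2\gamma)$. It is at most $1$, since $B\leq\delta\leq\lambda G^2/2$ and $\gamma\geq B/4$. Expanding $\Psi$ and using \eqref{eq:deep}, we obtain
\[
\Psi(\ell+\theta(\ell'-\ell))-\Psi(\ell)=\theta\gamma-\frac{\lambda\theta^2}2\norm{u-v}^2\geq\frac{B^2}{128\lambda G^2}.
\]
By \eqref{eq:inv}, step 3 is therefore executed at most $128\lambda G^2/B$ times for each value of $B$. Including the call that halves $B$, this gives at most $129\lambda G^2/B$ calls. The values of $B$ used in the loop exceed $\eta$ and are successively halved, so their reciprocals sum to less than $2/\eta$. This proves the bound on the number of calls. If $\delta\leq\eta$, the loop is not entered.

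Finally, $\mathcal L$ is the Moreau envelope of $\ell$, so $\varphi:=f_\lambda-\mathcal L\geq0$. By \eqref{eq:inv}, $\varphi(y)\leq\eta$. Since $\nabla\varphi$ is $1/\lambda$-Lipschitz,
\[
\varphi(x)\leq\varphi(x)+\varphi(2y-x)\leq2\varphi(y)+\frac1\lambda\norm{x-y}^2\qquad\text{for all }x\in\HH,
\]
which is \eqref{eq:model}.
\end{proof}

\section{An inexact accelerated method}\label{sec:outer}

We now insert Algorithm \ref{alg:1} into an accelerated scheme with a prescribed number $n$ of proximal steps.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\begin{algorithm}\label{alg:2}
Choose an integer $n\geq12\omega$. Set $\lambda=32R^2/(\eps n^2)$, $\eta=\eps/(8n)$, $t_0=0$ and $\overline x^0=x^0$. For $k=1,\dots,n$:
\begin{enumerate}
\item Set $\alpha_k=\lambda k/8$, $\ t_k=t_{k-1}+\alpha_k$ and $\tilde x^k=(t_{k-1}\overline x^{k-1}+\alpha_kx^{k-1})/t_k$. Let $\mathcal L_k$ be the output of Algorithm \ref{alg:1} for $(\tilde x^k,\lambda,\eta)$, and let $v^k$ be its slope.
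\item With $y^k=x^{k-1}-\alpha_kv^k$, find $x^k\in C$ and $\epsilon_k\geq0$ such that
\[
(y^k-x^k)/\alpha_k\in\partial_{\epsilon_k}g(x^k),\qquad2\alpha_k\epsilon_k\leq R^2/n.
\]
\item Set $\overline x^k=(t_{k-1}\overline x^{k-1}+\alpha_kx^k)/t_k$.
\end{enumerate}
\end{algorithm}}}
\medskip

All the points $\tilde x^k$ and $\overline x^k$ belong to $C$, so the algorithm is well defined. It uses $M$, $R$ and $\eps$, but no other information about $\mu$. Step 2 is the inexactness criterion of \cite{VSBV13}, and one exact proximal call satisfies it with $\epsilon_k=0$. In the linear model we use the following known estimate, see \cite{Jag13,LZ16}. A proof is given in the Appendix.

\begin{lemma}\label{lem:FW}
In the linear model, step 2 of Algorithm \ref{alg:2} can be performed with at most $11nD^2/R^2$ calls.
\end{lemma}

\begin{theorem}\label{th:upper}
Assume \emph{A.1} and \emph{A.2}. Then Algorithm \ref{alg:2} yields $(f+g)(\overline x^n)\leq s^\star+\eps$. It can be implemented with $n$ calls in the proximal model, or with at most $11n^2D^2/R^2$ calls in the linear model. The number of subgradient calls is at most
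\begin{equation}\label{eq:upper}
n+2^{17}\,\frac{R^2}{\eps^2}\,\mu\Big(\frac{16\eps\omega^2}{n^2}\Big)^2,
\end{equation}
and it equals $n$ if $n\geq128\omega^2$.
\end{theorem}

\begin{proof}
Write $F=f_\lambda$. We use only the convexity of $F$, the inequality $(F+g)(x^\star)\leq s^\star$, and the following weakening of \eqref{eq:model}:
\begin{equation}\label{eq:model2}
\mathcal L_k\leq F\leq\mathcal L_k+\frac2\lambda\norm{\cdot-\tilde x^k}^2+2\eta.
\end{equation}
We have $t_k=\lambda k(k+1)/16$, so $2\alpha_k^2/(\lambda t_k)\leq1/2$. Also, $\overline x^k-\tilde x^k=(\alpha_k/t_k)(x^k-x^{k-1})$. Thus \eqref{eq:model2} and the convexity of $g$ give
\[
t_k(F+g)(\overline x^k)\leq t_{k-1}(F+g)(\overline x^{k-1})+\alpha_k(\mathcal L_k+g)(x^k)+\frac12\norm{x^k-x^{k-1}}^2+2\eta t_k.
\]
Step 2 says that $(x^{k-1}-x^k)/\alpha_k\in\partial_{\epsilon_k}(\mathcal L_k+g)(x^k)$. Since $(\mathcal L_k+g)(x^\star)\leq s^\star$, we get
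\[
\alpha_k(\mathcal L_k+g)(x^k)\leq\alpha_ks^\star+\inpr{x^{k-1}-x^k}{x^k-x^\star}+\frac{R^2}{2n}.
\]
Hence $E_k:=t_k((F+g)(\overline x^k)-s^\star)+\frac12\norm{x^k-x^\star}^2$ satisfies $E_k\leq E_{k-1}+R^2/(2n)+2\eta t_k$. Summing, and using $E_0\leq R^2/2$, we obtain
\begin{equation}\label{eq:gap}
(F+g)(\overline x^n)-s^\star\leq\frac{R^2}{t_n}+2n\eta\leq\frac\eps2+\frac\eps4.
\end{equation}
Here $\delta=\lambda M^2/2=16\eps\omega^2/n^2\leq\eps/9$, and $f\leq F+\delta$ on $C$ by Lemma \ref{lem:inner}. This proves the accuracy claim.

The numbers of calls follow from Lemmas \ref{lem:inner} and \ref{lem:FW}, because $258n\lambda/\eta=258\cdot256R^2/\eps^2\leq2^{17}R^2/\eps^2$. Finally, $n\geq128\omega^2$ is equivalent to $\delta\leq\eta$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

This section is devoted to the proof of the following result.

\begin{theorem}\label{th:lower}
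Let $N$, $m$, $Q$ and $K$ be positive integers with $K<Nm/2$. Suppose that
\begin{equation}\label{eq:Nm}
\begin{cases}
Nm^2\leq2^{-10}\omega^2&\text{in the proximal model},\\
N\leq2^{-10}\omega^2\ \text{ and }\ m\leq2^{-12}\Omega^2&\text{in the linear model},
\end{cases}
\end{equation}
and that
\begin{equation}\label{eq:Qcond}
N=1\qquad\text{or}\qquad Q\leq2^{-10}\mu(\eps/N)^2R^2/\eps^2.
\end{equation}
Then $\Q(K)>Q$.
\end{theorem}

Multiplying $f$, $g$ and $\eps$ by $a>0$ replaces $\mu$ by $a\mu(\cdot/a)$, and changes neither the hypotheses nor the conclusion. We therefore assume in this section that $M=4$, so that $\omega=4R/\eps$ and $\Omega=4D/\eps$. We set
\[
n=Nm,\quad T=2Q,\quad\tau=4\eps,\quad\delta=\frac\eps N,\quad G=\mu(\delta),\quad\beta=\frac{8\eps\sqrt Q}R.
\]
We also put $\chi=1$ in the proximal model and $\chi=0$ in the linear model.

\subsection{The hard instances}

Divide the \emph{levels} $1,\dots,n$ into $N$ consecutive \emph{blocks} of length $m$. Level $i$ belongs to block $s(i):=\lfloor(i-1)/m\rfloor\in\{0,\dots,N-1\}$. Take orthonormal vectors
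\[
a_1,\dots,a_n,\quad b_1,\dots,b_n,\quad\xi_1,\dots,\xi_T
\]
in $\R^d$, where $d$ will be chosen later. The vector $\xi_t$ is assigned to the level $i(t):=\lceil tn/T\rceil$. We list all these vectors as $e_1,\dots,e_I$, with $I=2n+T$, in the order
\begin{equation}\label{eq:order}
a_1,\ (\xi_t)_{i(t)=1},\ b_1,\quad a_2,\ (\xi_t)_{i(t)=2},\ b_2,\quad\dots,\quad a_n,\ (\xi_t)_{i(t)=n},\ b_n,
\end{equation}
where the $\xi_t$ appear with increasing $t$. Some levels may have no vector $\xi_t$.

Starting from $z_0=v_0=0$, define for $i=1,\dots,n$
\begin{align*}
p_i&=\begin{cases}-a_i&\text{if $i$ is first in its block},\\ p_{i-1}+(b_{i-1}-a_i)/\sqrt m&\text{otherwise},\end{cases}\\
z_i&=z_{i-1}+\frac\tau\beta\sum_{t:\,i(t)=i}\xi_t+\begin{cases}\tau a_i&\text{if $i$ is first in its block},\\ \chi\tau\sqrt m\,(b_{i-1}+a_i)&\text{otherwise},\end{cases}\\
v_i&=z_i+\begin{cases}0&\text{if $i$ is last in its block},\\ \tau\sqrt m\,b_i&\text{otherwise}.\end{cases}
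\end{align*}
Then $\norm{p_i}\leq\sqrt3$. For $0\leq j\leq n$ we have
\begin{equation}\label{eq:tri}
\inpr{p_i}{v_j}=\begin{cases}0&j<i,\\-\tau&j\geq i,\end{cases}
\qquad\text{and}\qquad\inpr{p_{i(t)}+\beta\xi_t}{v_j}=0.
\end{equation}
To check this, note that each $z_j$ has equal coefficients on $b_{k-1}$ and $a_k$ whenever $k$ is not first in its block. So $\inpr{p_i}{z_j}$ equals $0$ if $j$ precedes the block of $i$, and equals $-\tau$ otherwise. The term $\inpr{p_i}{v_j-z_j}$ equals $\tau$ if $j<i$ lies in the block of $i$, and equals $0$ otherwise. This gives the first identity. The second follows because $\beta\inpr{\xi_t}{v_j}$ equals $0$ for $j<i(t)$ and equals $\tau$ for $j\geq i(t)$.

The \emph{regular pieces} and the \emph{mirror pieces} are, respectively, the affine functions
\begin{align*}
\ell_i(x)&=\inpr{p_i}x-s(i)\delta,&&1\leq i\leq n,\\
\tilde\ell_t(x)&=\ell_{i(t)}(x)-2\inpr{p_{i(t)}+\beta\xi_t}x-2\delta,&&1\leq t\leq T,\ \ s(i(t))\leq N-2.
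\end{align*}
There are no mirror pieces in the last block, and hence none at all if $N=1$. By \eqref{eq:tri}, a mirror piece lies $2\delta$ below its regular piece at every $v_j$. On the other hand,
\begin{equation}\label{eq:mirror}
\tfrac12\big(\ell_{i(t)}(x)+\tilde\ell_t(x)\big)=-(s(i(t))+1)\delta\qquad\text{whenever }\inpr{\xi_t}x=0.
\end{equation}
Thus a method that has not found $\xi_t$ cannot push both pieces below the value at which the next block becomes visible.

List the pieces as $\phi_1,\dots,\phi_J$ in the order \eqref{eq:order}, with $\ell_i$ in the place of $a_i$ and $\tilde\ell_t$ in the place of $\xi_t$. Each piece involves only vectors up to its own place. Let $V=1+\max_j\norm{v_j}$, and fix $\nu>0$ so small that
\begin{equation}\label{eq:nu}
n\nu\leq1,\qquad J\nu\leq2-\sqrt3,\qquad J\nu V+2(2+\beta)n\nu\leq\delta/2,
\end{equation}
and also $2n\nu\leq D/20$ in the linear model. The numbers $V$ and $\nu$ depend neither on $d$ nor on the choice of the orthonormal vectors. The instance is
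\begin{equation}\label{eq:inst}
f(x)=\max\Big\{-3\eps,\ \max_{1\leq j\leq J}\big(\phi_j(x)+(J-j)\nu\norm x\big)\Big\},\qquad
C=\conv\bigcup_{j=0}^n\BB\big(v_j,(n-j)\nu\big),
\end{equation}
with $g$ the indicator function of the compact set $C$, and $x^0=0$.

It remains to fix the selection rules, in which we read $0/\norm0$ as $0$. A subgradient call uses the first maximal term in \eqref{eq:inst}, with the constant counted first. It returns the subgradient $0$ or $\nabla\phi_j+(J-j)\nu x/\norm x$ accordingly. A linear call at $w$ returns $v_j+(n-j)\nu w/\norm w$ for the least $j$ that maximizes $\inpr w{v_j}+(n-j)\nu\norm w$.

\begin{lemma}\label{lem:valid}
Under \eqref{eq:Nm} and \eqref{eq:Qcond}, the instance \eqref{eq:inst} satisfies \emph{A.1} and \emph{A.2}, and $s^\star=-3\eps$. In the linear model the diameter of $C$ is at most $D$.
\end{lemma}

\begin{proof}
By \eqref{eq:tri}, every piece is at most $-4\eps$ at $v_n$. Since $J\nu V\leq\eps$, we get $f(v_n)=-3\eps$, so $v_n\in S^\star$. As $T\tau^2/\beta^2=R^2/2$, we have
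\[
\norm{v_n}^2=\norm{z_n}^2=\frac{R^2}2+N\tau^2\big(1+2\chi m(m-1)\big).
\]
If $\chi=1$, the last term is at most $2Nm^2\tau^2\leq R^2/2$ by \eqref{eq:Nm}. If $\chi=0$, it is $N\tau^2\leq R^2/4$. This proves A.1. When $\chi=0$, all the $z_j$ are orthogonal to all the $b_i$, and therefore
\[
\norm{v_i-v_j}^2\leq\norm{z_n}^2+2m\tau^2\leq\frac{3R^2}4+\frac{D^2}8\leq\frac78D^2.
\]
The diameter of $C$ is then at most $\sqrt{7/8}\,D+2n\nu\leq D$.

For A.2, let $f_0$ be the maximum of the constant and of the terms in \eqref{eq:inst} that come from regular pieces. It is $2$-Lipschitz, and hence $M$-Lipschitz. If $N=1$, then $f=f_0$, all its $e$-subgradients have norm at most $M$, and A.2 holds.

Suppose that $N\geq2$, and let $f_1$ be the maximum of the remaining terms. By \eqref{eq:Qcond} we have $\beta\leq G/4$. Since $G\geq4$, the function $f_1$ is Lipschitz with constant $2+2\beta\leq G$. Every $y\in C$ lies within $n\nu$ of $\conv\{v_0,\dots,v_n\}$, so \eqref{eq:tri} gives
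\begin{equation}\label{eq:near}
\norm y\leq V,\qquad|\inpr{p_{i(t)}+\beta\xi_t}y|\leq(2+\beta)n\nu\qquad(y\in C,\ 1\leq t\leq T).
\end{equation}
These two estimates hold for $N=1$ as well. Together with \eqref{eq:nu}, they show that $f_1\leq f_0-\delta$ on $C$. Hence, for $y\in C$, $u\in\partial_ef(y)$ and $r>0$,
\[
r\norm u-e\leq\max_{x\in\BB(y,r)}f(x)-f(y)\leq\max\{Mr,\ Gr-\delta\}.
\]
Letting $r\to\infty$ gives $\norm u\leq G$. If $G>M$, the choice $r=\delta/(G-M)$ gives $\norm u\leq M+(G-M)e/\delta$. Thus
\[
\norm u\leq M+(G-M)\min\{1,e/\delta\}\leq\mu(e),
\]
where the last step uses that $\mu$ is concave and nondecreasing, with $\mu(0)=M$ and $\mu(\delta)=G$.
\end{proof}

\subsection{The information in one call}

Give $a_i$ the \emph{date} $(i-1)/n$, give $b_i$ the date $i/n$, and give $\xi_t$ the date $t/T$. The dates are nondecreasing along \eqref{eq:order}. Let $k(\theta)$ be the number of vectors with date at most $\theta$. We will show that a subgradient call advances the date of the known vectors by at most $1/T$, and that a call to the oracle of $g$ advances it by at most $1/n$.

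Let $\Pi_k$ be the orthogonal projection onto the span of $e_{k+1},\dots,e_I$. We call a vector $z$ \emph{$k$-neutral} if
\[
\norm{\Pi_kz}\leq\zeta\norm z,\qquad\text{where }\zeta:=\frac\nu{2V+4+4\beta}.
\]
We also write $C_i:=\conv\bigcup_{j=0}^i\BB(v_j,(n-j)\nu)$. This set involves only the vectors up to $b_i$.

\begin{lemma}\label{lem:info}
Let $0\leq\theta<1$, and set $k=k(\theta)$, $t=\lfloor\theta T\rfloor+1$ and $i=\lfloor\theta n\rfloor+1$.
\begin{itemize}
\item[(i)] If $x$ is $k$-neutral, the answer to a subgradient call at $x$ does not change when the terms placed after $\xi_t$ are deleted from \eqref{eq:inst}.
\item[(ii)] If $w$ is $k$-neutral, the answer to a linear call at $w$ does not change when only the indices $j\leq i$ are allowed in the selection rule.
\item[(iii)] Suppose that $\chi=1$, and let $k'$ be the position of $b_i$ in \eqref{eq:order}. If $y-P_{C_i}(y)$ is $k'$-neutral, then $P_C(y)=P_{C_i}(y)$.
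\item[(iv)] If $x$ is $k$-neutral, then $(f+g)(x)>s^\star+\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
The dates of $\xi_t$ and $b_i$ exceed $\theta$. So each of them, and every vector placed after either of them, lies in the range of $\Pi_k$.

(i) Put $l=i(t)$ and $x'=x-\Pi_kx$. We claim that every deleted piece is bounded at $x'$ by a retained piece. A deleted piece belongs to some level $l'\geq l$.

If $l'$ is in the block of $l$, then $p_{l'}-p_l$ involves only $b_l$ and later vectors, so it is orthogonal to $x'$. A deleted regular piece then has the value $\ell_l(x')$. A deleted mirror piece has the value $\tilde\ell_t(x')$, and in that case $\tilde\ell_t$ is in the list, because the block is not the last.

If $l'$ is in a later block, then $\tilde\ell_t$ is again in the list, and the slope of the deleted piece is orthogonal to $x'$. Its value is at most $-(s(l)+1)\delta$. By \eqref{eq:mirror}, this is at most $\max\{\ell_l(x'),\tilde\ell_t(x')\}$.

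The claim is proved: for each deleted $\phi_j$ there is a retained $\phi_{j'}$ with $j'<j$ and $\phi_j(x')\leq\phi_{j'}(x')$. All slopes have norm at most $2+2\beta$, so
\[
\phi_j(x)\leq\phi_{j'}(x)+(4+4\beta)\zeta\norm x\leq\phi_{j'}(x)+\nu\norm x.
\]
Therefore the term with index $j$ in \eqref{eq:inst} does not exceed the term with index $j'$, and the first maximal term is a retained one.

(ii) For $j>i$, the vector $v_j-v_i$ involves only $b_i$ and later vectors. Hence $\inpr w{v_j-v_i}\leq2V\zeta\norm w\leq\nu\norm w$, and
\begin{equation}\label{eq:supp}
\inpr w{v_j}+(n-j)\nu\norm w\leq\inpr w{v_i}+(n-i)\nu\norm w\qquad(j>i).
\end{equation}
So the least maximizing index is at most $i$.

(iii) When $\chi=1$, the coefficient of $b_i$ is the same in all $v_j$ with $j\geq i$. Thus $v_j-v_i$ lies in the range of $\Pi_{k'}$, and \eqref{eq:supp} holds for $w=y-P_{C_i}(y)$. It follows that
\[
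\max_{x\in C}\inpr wx=\max_{x\in C_i}\inpr wx=\inpr w{P_{C_i}(y)}.
\]
Since $P_{C_i}(y)\in C$, this is the optimality condition for the projection of $y$ onto $C$.

(iv) We may assume that $x\in C$. By \eqref{eq:near} and \eqref{eq:nu},
\[
\inpr{p_{i(t)}}x\geq-(2+\beta)n\nu-\beta\zeta V\geq-(2+\beta)n\nu-\nu V\geq-\delta/2.
\]
Consequently $f(x)\geq\ell_{i(t)}(x)\geq-(N-1)\delta-\delta/2>-\eps$, while $s^\star=-3\eps$.
\end{proof}

\subsection{Randomized methods}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $d\geq4(Q+K+1)I/\zeta^2$, and draw $(e_1,\dots,e_I)$ uniformly among the orthonormal families in $\R^d$. Consider a method with budgets $Q$ and $K$, and fix its random seed. We may assume that it respects these budgets on every sequence of answers, by stopping it otherwise.

We simulate the method as follows. After $q$ subgradient calls and $q'$ calls to the oracle of $g$, the \emph{clock} is $\theta=q/T+q'/n$. It always satisfies $\theta\leq1/2+K/n<1$. With $k$, $t$, $i$ and $k'$ as in Lemma \ref{lem:info}, we answer the next call by the truncated rule in item (i), by the truncated rule in item (ii), or by $P_{C_i}(y)$, according to its type. To the call we attach a \emph{test} $(z,\kappa)$, namely $(x,k)$, $(w,k)$ or $(y-P_{C_i}(y),k')$, respectively. To the output $\hat x$ we attach the test $(\hat x,k)$. A test is passed if $z$ is $\kappa$-neutral.

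Suppose that all tests are passed. By Lemma \ref{lem:info}(i)--(iii) and induction, the simulation coincides with the run on the instance \eqref{eq:inst}. By item (iv), the method fails.

We now bound the probability that a test is not passed. Since $t/T\leq\theta+1/T$ and $i/n\leq\theta+1/n$, each simulated answer uses only its query and vectors whose date is at most the updated clock. Also $\kappa\geq k(\theta)$ in every test, and $C_i$ uses only $e_1,\dots,e_{k'}$. It follows that, for each $j$ and $r$, the event that the $j$-th test exists and has $\kappa=r$ is determined by $e_1,\dots,e_r$. On that event, its vector $z$ is determined by them too.

Given $e_1,\dots,e_r$, each later vector is uniform on the unit sphere of their orthogonal complement. Hence, on the event above,
\[
\mathbb E\big[\norm{\Pi_rz}^2\,\big|\,e_1,\dots,e_r\big]\leq\frac{I-r}{d-r}\norm z^2\leq\frac Id\norm z^2.
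\]
By Markov's inequality and summation over $r$, the $j$-th test exists and is not passed with probability at most $I/(d\zeta^2)$. There are at most $Q+K+1$ tests, so the method succeeds with probability at most $1/4$.

This holds for every seed. By Fubini's theorem, there is one orthonormal family for which the randomized method succeeds with probability at most $1/4$. The corresponding instance is admissible by Lemma \ref{lem:valid}.
\end{proof}

All the hard instances have the same optimal value, so knowing $s^\star$, as Polyak's stepsize requires, does not help. The theorem also applies to an inexact proximal oracle under any error criterion that accepts the exact answer. This includes the three criteria considered in \cite{DM}.

\section{The optimal trade-off}\label{sec:main}

To treat both models together, we define
\[
(K_0,\ K_1,\ \delta_K):=\begin{cases}(\omega,\ \ \omega^2,\ \ \eps\omega^2/K^2)&\text{in the proximal model},\\(\Omega^2,\ \ \omega^2\Omega^2,\ \ \eps\Omega^2/K)&\text{in the linear model}.\end{cases}
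\]

\begin{theorem}\label{th:main}
There is an absolute constant $c>1$ such that the following statements hold in both models, for every positive concave nondecreasing $\mu$, whenever $\omega=MR/\eps\geq c$ and $K$ is a positive integer.
\begin{itemize}
\item[(i)] If $K\leq K_0/c$, then $\Q(K)=\infty$.
\item[(ii)] If $cK_0\leq K\leq K_1/c$, then
\[
\frac1c\,\frac{\mu(\delta_K)^2R^2}{\eps^2}\leq\Q(K)\leq c\,\frac{\mu(\delta_K)^2R^2}{\eps^2}.
\]
\item[(iii)] If $K\geq cK_1$, then $\Q(K)\leq c\,M^2R^2/\eps^2$.
\end{itemize}
The upper bounds are attained by the deterministic Algorithm \ref{alg:2}.
\end{theorem}

\begin{proof}
We take $c$ sufficiently large throughout. For (i), apply Theorem \ref{th:lower} with $N=1$, $m=3K$ and arbitrary $Q$. For (iii), apply Theorem \ref{th:upper} with $n=\lceil128\omega^2\rceil$, noting that $\omega^4D^2/R^2=\omega^2\Omega^2$.

For the upper bound in (ii), take $n=K$ in the proximal model and $n=\lfloor(R/D)\sqrt{K/11}\rfloor$ in the linear model. In both cases $12\omega\leq n\leq\omega^2$, at most $K$ calls are made to the oracle of $g$, and $16\eps\omega^2/n^2\leq2^8\delta_K$. The bound follows from \eqref{eq:upper} and \eqref{eq:conc}, since $\omega^2\leq\mu(\delta_K)^2R^2/\eps^2$.

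For the lower bound in (ii), take $m=\lfloor2^{-12}\omega^2/K\rfloor$ in the proximal model and $m=\lfloor2^{-12}\Omega^2\rfloor$ in the linear model. In both cases $1\leq m\leq K$, and $m$ is at least half of the number that was rounded. Set $N=\lfloor2K/m\rfloor+1$. Then $K<Nm/2$ and
\[
N\leq\frac{3K}m\leq2^{15}\frac\eps{\delta_K}.
\]
In the proximal model, $Nm^2\leq3Km\leq2^{-10}\omega^2$. In the linear model, $N\leq2^{15}K/\Omega^2\leq2^{-10}\omega^2$. So \eqref{eq:Nm} holds. We apply Theorem \ref{th:lower} with the positive integer $Q=\lfloor2^{-10}\mu(\eps/N)^2R^2/\eps^2\rfloor$ and use \eqref{eq:conc} to conclude that
\[
\Q(K)\geq Q+1>2^{-10}\frac{\mu(\eps/N)^2R^2}{\eps^2}\geq2^{-40}\frac{\mu(\delta_K)^2R^2}{\eps^2}.\qedhere
\]
\end{proof}

The bound in (iii) has the classical optimal order for subgradient calls \cite{NY83}. For constant $\mu$, item (i) shows that the order $\eps^{-1}$ for projections in \cite{TJNO20} cannot be improved with a dimension-independent number of subgradients. This special case needs no mirror pieces, and it is close to the bounds of \cite{WS16} and, in the linear model, of \cite{Lan13}. The main content of the theorem is item (ii), which we now specialize to three classes of functions.

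\begin{corollary}\label{cor:ex}
In the proximal model, replace \emph{A.2} in Definition \ref{def:Q} by one of the hypotheses below. Let $c\,\omega\leq K\leq\omega^2/c$, where $\omega=MR/\eps$ and $c$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(i)] If $f(x)\leq f(y)+M\norm{x-y}+\frac Lq\norm{x-y}^q$ for all $y\in C$ and $x\in\HH$, where $L>0$ and $q>1$, then
\[
\Q(K)\asymp\frac{M^2R^2}{\eps^2}+\frac{L^{2/q}R^2}{\eps^2}\Big(\frac{M^2R^2}{\eps K^2}\Big)^{2-2/q}.
\]
\item[(ii)] If the subgradients of $f$ on $C+\BB(0,\rho)$ have norm at most $M$, where $\rho>0$, then
\[
\Q(K)\asymp\frac{M^2R^2}{\eps^2}+\frac{M^4R^6}{\rho^2\eps^4K^4}.
\]
\item[(iii)] If $f$ is $G$-Lipschitz on $\HH$ and its subgradients on $C$ have norm at most $M\leq G$, then $\Q(K)\asymp G^2R^2/\eps^2$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By Proposition \ref{prop:sub}(iii), the hypothesis is A.2 with $\mu(\delta)=M+L^{1/q}(q'\delta)^{1/q'}$, where $q'=q/(q-1)$. Note that $1\leq(q')^{1/q'}\leq2$.

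(ii) By Proposition \ref{prop:sub}(iii), the hypothesis implies A.2 with $\mu(\delta)=M+\delta/\rho$. Conversely, assume A.2 with $\mu(\delta)=M/3+\delta/(2\rho)$. Then $|f(x)-f(y)|\leq M\norm{x-y}/3$ for $y\in C$ and $x\in\BB(y,2\rho)$. For $x\in\BB(y,\rho)$ and $0\neq u\in\partial f(x)$, this gives
\[
\rho\norm u\leq f(x+\rho u/\norm u)-f(x)\leq\rho M,
\]
which is the hypothesis. So the class lies between two classes of type A.2 whose functions $\mu$ differ by a factor of at most $3$. We apply Theorem \ref{th:main} to both.

(iii) The hypothesis is A.2 with $\mu(0)=M$ and $\mu(\delta)=G$ for $\delta>0$.
\end{proof}

Items (i) and (ii) realize every power law $K^{-a}$ with $0<a\leq4$. Item (iii) exhibits a jump instead. With order $G^2R^2/\eps^2$ subgradients, $\mathcal O(MR/\eps)$ proximal steps suffice, however large $G/M$ is. With a sufficiently small fraction of that number, order $M^2R^2/\eps^2$ proximal steps are necessary. Since $G$ is arbitrary, a bound on the subgradients over $C$ alone does not allow any dimension-free method to improve the order of the number of proximal steps of the proximal subgradient method.

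Finally, the curve is the same for the three-term problem studied in \cite{DM}, in which the proximal step and the projection are separate operations.

\begin{corollary}\label{cor:three}
Consider the problem $\min_{x\in C}f(x)+h(x)$, with $C$ closed and convex, under \emph{A.1} and \emph{A.2}. Suppose that $h$ is proper, closed and convex, and has a subgradient of norm at most $M$ at each point of $C$. If $K$ bounds the total number of evaluations of $\prox_{\alpha h}$ and $P_C$, then items \emph{(i)--(iii)} of Theorem \ref{th:main} hold as in the proximal model, with another absolute constant.
\end{corollary}

\begin{proof}
The lower bounds follow by taking $h\equiv0$, because $g$ is an indicator function in \eqref{eq:inst}. For the upper bounds, run Algorithm \ref{alg:2} with $g$ the indicator function of $C$, and add to $\mathcal L_k$ the linearization of $h_\lambda$ at $\tilde x^k$. Only its slope is needed, and this costs one evaluation of $\prox_{\lambda h}$. Then \eqref{eq:model2} holds for $F=f_\lambda+h_\lambda$, and so does \eqref{eq:gap}. On $C$ we have $h\leq h_\lambda+\lambda M^2/2$, so $f+h\leq F+2\delta\leq F+2\eps/9$. Hence $\overline x^n$ has accuracy $\eps$. We conclude as before, with $n=\lfloor K/2\rfloor$ in item (ii).
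\end{proof}

\section{Conclusions}\label{sec:con}

For a finite continuous convex function $f$, the growth of the $\epsilon$-subdifferential on the feasible set determines, up to absolute constants, how many subgradients must be spent to save proximal steps or linear minimizations. The separation of oracle counts achieved by sliding corresponds to the case in which this growth is negligible. One algorithm attains the whole curve without knowing it.

The results concern black-box access in arbitrarily large dimension. Theorem \ref{th:main} locates the two ends of the curve only up to constant factors, and we have not optimized the constants or tested the method numerically. The upper bound uses exact values and subgradients of $f$. We do not know how the curve changes when the oracle itself returns only $\epsilon$-subgradients, as is allowed in \cite{DM}.

\section*{Appendix}

\noindent\emph{Proof of Lemma \ref{lem:FW}.}
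Put $y=y^k$ and $\sigma=R^2/(2n)$. Step 2 asks for $x\in C$ with
\[
\Gamma(x):=\max_{z\in C}\inpr{y-x}{z-x}\leq\sigma.
\]
One call gives $\Gamma(x)$ and a maximizer $z$. Let $\Delta(x)=\frac12\norm{x-y}^2-\frac12\norm{P_C(y)-y}^2$. Then $0\leq\Delta\leq\Gamma$ on $C$, and
\[
\Delta(x+\theta(z-x))\leq\Delta(x)-\theta\Gamma(x)+\theta^2D^2/2\qquad(0\leq\theta\leq1).
\]
Starting from $x^{k-1}$, one step with $\theta=1$ gives $\Delta\leq D^2/2$. As long as $\Delta\leq D^2/2$, the inequality above with $\theta=1$ shows that $\Gamma\leq D^2$. So we may continue with $\theta=\Gamma/D^2$, stopping when $\Gamma\leq\sigma$.

Each such step decreases $\Delta$ by at least $\Gamma^2/(2D^2)\geq\Delta^2/(2D^2)$. It therefore increases $1/\Delta$ by at least $1/(2D^2)$, unless $\Delta$ becomes zero. After $\lceil2D^2/\sigma\rceil$ steps we have $\Delta\leq\sigma$. At most $2D^2/\sigma$ further steps can have $\Gamma>\sigma$, because each of them decreases $\Delta$ by more than $\sigma^2/(2D^2)$. The total number of calls is at most $4D^2/\sigma+3=8nD^2/R^2+3\leq11nD^2/R^2$.\hfill$\qed$

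\end{document}
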